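# Learning equivalence classes of acyclic models with latent and selection variables from overlapping datasets collected under different regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures which learn causal structure from datasets with overlapping variables usually require every dataset to reflect the same graph and the same selection mechanism. For this setting, Tillman and Spirtes [2011] introduced the IOD algorithm and stated that it is correct and complete. We show that the completeness theorem is false as published: on a seven-variable example with perfect independence information, IOD returns nothing. We then give a procedure which is correct and complete under weaker assumptions. The datasets may come from different regimes, each with its own selection variables and its own unknown set of inactive edges. With one regime, the procedure returns the class that IOD was meant to return. When no two datasets are assumed to share a regime, integration becomes tractable. Given the graph learned from each dataset, the procedure finds every entailed causal relation in polynomial time and lists the whole equivalence class with polynomial delay. Two hardness results limit how far this can be extended.

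## 1 INTRODUCTION

Evidence about a causal system is often spread over several studies, each of which records only some of the variables. Such studies tend to differ in other ways too. One hospital may admit patients by age and another by severity. A drug may block a pathway in one cohort, and a connection between two brain regions may be silent in some subjects. A conditional independence can then hold in one dataset and fail in another, at any sample size.

The ION algorithm [Tillman *et al.*, 2009] and the IOD algorithm [Tillman and Spirtes, 2011] exclude these differences by assumption. The main result of Tillman and Spirtes, their theorems 5.1 and 5.2, states that IOD returns exactly the equivalence classes of ancestral graphs which agree with every dataset. Its search takes exponential time. IOD has since been extended to use bivariate orientation methods [Dhir and Lee, 2020], temporal tiers [Bang and Didelez, 2025] and federated tests [Hahn *et al.*, 2026].

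Other work permits some differences between datasets. Hyttinen *et al.* [2013] and Triantafillou and Tsamardinos [2015] use satisfiability solvers to learn a single graph which is altered by interventions with known targets. Claassen and Heskes [2010] give sound rules for combining experiments which share their causal relations. Chang and Taskin [2026] learn several DAGs which share only an order. With latent variables, complete inference easily becomes intractable: it is NP-hard for one dataset and one piece of background knowledge [arXiv:2612.24476].

In this paper we refute the completeness theorem for IOD, repair the step at fault, and prove correctness and completeness without assuming a common graph or common selection variables. The result is nonparametric and contains the intended theorem of Tillman and Spirtes as a special case. When every dataset may have its own regime, the cost of integrating $n$ datasets over $p$ variables is polynomial: $O(np^3+p^4)$ for all causal relations, and polynomial delay for the full class. We know of no earlier complete polynomial procedure for arbitrary overlaps with latent and selection variables. The main tool is an exact description of the causal orders which an equivalence class of ancestral graphs allows.

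Section 2 fixes the model. Section 3 describes the causal orders of an equivalence class. Section 4 gives the counterexample and the repair, section 5 the learning procedure, and section 6 the hardness results. Section 7 concludes. All proofs are in the appendix.

## 2 BACKGROUND

A *mixed graph* has at most one edge between two nodes, and each end of an edge is marked with a tail or an arrowhead. Edges are thus directed ($\to$), bidirected ($\leftrightarrow$) or undirected ($-$). The ends of a bidirected edge are *spouses*. Every node counts as its own ancestor. A mixed graph is *ancestral* if it has no directed cycle, no node is an ancestor of one of its spouses, and no node with an undirected edge has an arrowhead.

An interior node of a path is a *collider* if both of its edges on the path have arrowheads at it. A path $\langle X,Z,Y\rangle$ is *unshielded* if $X$ and $Y$ are not adjacent, and is an *immorality* if in addition $Z$ is a collider. A *collider path* is a path whose interior nodes are all colliders; a single edge is one. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if each interior node is an ancestor of an endpoint.

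A *maximal ancestral graph (MAG)* is an ancestral graph with no inducing path between nonadjacent nodes. A path is *active* given $\mathbf Z$ if its colliders are ancestors of $\mathbf Z$ and its other interior nodes lie outside $\mathbf Z$. Two nodes are *m-separated* by $\mathbf Z$ if no path between them is active. In a DAG this is d-separation. Nonadjacent nodes of a MAG are m-separated by some set [Richardson and Spirtes, 2002].

MAGs with the same m-separations are *Markov equivalent*. The *partial ancestral graph (PAG)* of an equivalence class shows the marks common to all of its *members* and has a circle at every other edge end. We write $*$ for an arbitrary mark. Given the m-separations of a MAG, the FCI algorithm returns its PAG [Zhang, 2008].

**Theorem 2.1** (Richardson and Spirtes [2002], section 4.2 and Theorem 4.18). Let $\mathcal W$ and $\mathbf S$ be disjoint sets of nodes in a DAG. Join $X,Y\in\mathcal W$ if the DAG has a path between them on which every interior node in $\mathcal W\cup\mathbf S$ is a collider and every collider is an ancestor of $\{X,Y\}\cup\mathbf S$. Give this edge a tail at $X$ if $X$ is an ancestor of $\{Y\}\cup\mathbf S$, and an arrowhead otherwise. The result is a MAG, and $\mathbf Z$ m-separates two of its nodes if and only if $\mathbf Z\cup\mathbf S$ d-separates them in the DAG.

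Let $D_1,\dots,D_n$ be datasets over variable sets $\mathcal V_1,\dots,\mathcal V_n$, let $\mathcal V$ be their union, and let $p=|\mathcal V|$. The datasets are partitioned into *regimes* $g=1,\dots,r$, and $\mathcal W_g$ is the set of variables measured in regime $g$. The user may declare a regime *unbiased*, and may declare some variables of $\mathcal W_g$ *randomized* in regime $g$. Neither declaration is required.

**Definition 2.1** (System). A *system* consists of a DAG $\mathcal D$ over $\mathcal V$ and finitely many unmeasured nodes and, for each regime $g$,

(i) a DAG $\mathcal D_g$ obtained by deleting edges from $\mathcal D$, in which the variables randomized in $g$ have no parents;

(ii) a set $\mathbf S_g$ of unmeasured selection variables, which is empty if $g$ is unbiased.

The system is *consistent* if, for each dataset $D_i$ of each regime $g$, all $X,Y\in\mathcal V_i$ and all $\mathbf Z\subseteq\mathcal V_i\setminus\{X,Y\}$,

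$$X\perp\!\!\!\perp_{D_i}Y\mid\mathbf Z\iff \mathbf Z\cup\mathbf S_g\text{ d-separates }X\text{ and }Y\text{ in }\mathcal D_g .$$

The *regime MAGs* of a system are obtained by applying theorem 2.1 to $\mathcal D_g$, $\mathcal W_g$ and $\mathbf S_g$. For distinct $X,Y\in\mathcal V$, we say that $X$ *causes* $Y$ if it is an ancestor of $Y$ in $\mathcal D$. A *causal order* is a linear order $\prec$ of $\mathcal V$ in which causes precede their effects.

We assume perfect independence information and the existence of a consistent system. The *equivalence class* to be learned is the set of tuples of regime MAGs of consistent systems. The setting of IOD is $r=1$ with no declarations. The choice $r=n$ assumes the least. It allows arbitrary unknown interventions which add no edges, and its conclusions remain valid if some datasets do share a regime.

## 3 ORDERED MAG PROPERTIES

We first determine which MAGs can occur together in a system. A directed edge need not express causation, since its tail may be due to selection.

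**Definition 3.1** (Admissible tuple). Let $\mathcal M$ be a MAG over $\mathcal W_g$. An edge $X\to Y$ of $\mathcal M$ is *binding* if $g$ is unbiased or $\mathcal M$ has some arrowhead at $X$. The MAG *fits* an order $\prec$ if

(i) $X\prec Y$ for each binding edge $X\to Y$;

(ii) it has no arrowhead at a variable randomized in $g$, and no undirected edge if $g$ is unbiased.

A tuple $\langle\mathcal M_1,\dots,\mathcal M_r\rangle$ is *admissible* if its MAGs fit a common order.

Thus a tuple is admissible when each MAG satisfies (ii) and the binding edges of all regimes together form no directed cycle.

**Theorem 3.1.** There is a system with regime MAGs $\mathcal M_1,\dots,\mathcal M_r$ and causal order $\prec$ if and only if every $\mathcal M_g$ fits $\prec$. The system can then be chosen so that $X$ causes $Y$ whenever $X\prec Y$.

The data determine at best a PAG, which may have exponentially many members. We therefore need to decide from the PAG alone whether some member fits an order.

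A *clause* $(X;\mathbf A)$ requires $X$ to precede at least one element of $\mathbf A$. Let $\mathcal P$ be a PAG over $\mathcal W_g$. Let $\mathbf U$ be empty if $g$ is unbiased, and otherwise the set of nodes at which $\mathcal P$ has no arrowhead. The set $\mathbf C(\mathcal P)$ contains the following clauses for each $X\in\mathcal W_g\setminus\mathbf U$:

- (C1) $(X;\{Y\})$ for each edge between $X$ and $Y$ with a tail at $X$.
- (C2) $(X;\{Y,Z\})$ for each unshielded path $\langle Y,X,Z\rangle$ with two circles at $X$.
- (C3) If $X$ is randomized in $g$, the clause $(X;\{Y\})$ for each neighbor $Y$, and also the unsatisfiable clause $(X;\varnothing)$ if $\mathcal P$ has an arrowhead at $X$.

Let $\mathcal P_\prec$ be the mixed graph with the adjacencies of $\mathcal P$ in which the edge between $X$ and $Y$ has an arrowhead at $X$ if and only if

$$\mathcal P\text{ has that arrowhead,}\quad\text{or}\quad X\notin\mathbf U\text{ and }Y\prec X. \tag{1}$$

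**Theorem 3.2.** Some member of $\mathcal P$ fits $\prec$ if and only if $\prec$ satisfies $\mathbf C(\mathcal P)$. In that case $\mathcal P_\prec$ is such a member, and its arrowheads occur in every member which fits $\prec$.

The necessity of the clauses is familiar [Claassen and Heskes, 2011]. The content of the theorem is their sufficiency, although they involve at most three nodes and Markov equivalence depends on long paths. Zhang [2008, Theorem 2] constructs members in which every edge $\circ\!\!\to$ becomes directed. Here an order imposed by other datasets may force any number of these edges to become bidirected.

## 4 DATASETS FROM ONE REGIME

A MAG over $\mathcal W_g$ *agrees* with regime $g$ if, within each dataset of the regime, its m-separations are exactly the conditional independences. IOD is meant to list the PAGs of these MAGs.

IOD first builds a graph $\mathcal G$ which joins two variables unless some dataset separates them. It copies to $\mathcal G$ the arrowheads of the immoralities found in each dataset. It then forms candidates by deleting and orienting edges. An edge between $X$ and $Y$ is never deleted if one dataset contains $X$, its neighbors in $\mathcal G$, and the set $\mathbf{PossSep}(\{X,Y\},\mathcal G)$. A node $Z$ is in this set if it lies on a path between $X$ and $Y$ such that, on one of the two subpaths ending at $Z$, every consecutive triple is a triangle or is marked as a collider. A candidate is accepted only if it yields a MAG in which the recorded separating sets m-separate, and in which pairs that a dataset cannot separate are joined by paths of the kind in theorem 2.1.

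Consider the MAG with edges

$$Z\to A\to Y\to Y',\qquad Z\to B\to X\to X',\qquad X\leftrightarrow A,\qquad Y\leftrightarrow B, \tag{2}$$

and the variable sets

$$\mathcal V_1=\mathcal V\setminus\{Z\},\quad \mathcal V_2=\mathcal V\setminus\{X,Y\},\quad \mathcal V_3=\{X,B,Z\},\quad \mathcal V_4=\{Y,A,Z\}.$$

**Theorem 4.1.** Given the exact conditional independences of (2) within $\mathcal V_1,\dots,\mathcal V_4$, IOD outputs the empty set. Hence theorem 5.2 of Tillman and Spirtes [2011] is false.

The gap is in their lemma 7.6. An unshielded triple which no dataset contains can be a collider without being marked as one in $\mathcal G$, so $\mathbf{PossSep}$ can omit a node which every separating set needs.

The repair is to stop a path only at a known noncollider. Call a triple *closed* if it is unshielded and not an immorality in the PAG of some dataset of the regime. Let $\mathbf{Reach}(X)$ consist of $X$ and the nodes joined to it by a path of $\mathcal G$ with no closed consecutive triple. Call an edge of $\mathcal G$ *fixed* if some dataset of the regime contains $\mathbf{Reach}(X)$ for one of its endpoints $X$.

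**Theorem 4.2.** The adjacencies of a MAG which agrees with the regime are among those of $\mathcal G$ and include every fixed edge.

Algorithm 1 therefore returns exactly the PAGs of the MAGs which agree with the regime. Its second branch is an exhaustive search, and the only novelty we claim for it is the pruning rule.

```
Input : the datasets of regime g
Output: a set L_g of PAGs over W_g
Run FCI on each dataset
if the regime has one dataset then
    L_g ← {its PAG}
else
    Form G and find its fixed edges
    L_g ← the PAGs of all MAGs which use only adjacencies of G,
          contain the fixed edges, and agree with the regime
```
Algorithm 1: List the PAGs of a Regime

## 5 INTEGRATION OF OVERLAPPING REGIMES

Our procedure, Integration of Overlapping Regimes (IOR), chooses a PAG $\mathcal P_g\in\mathbf L_g$ for each regime and pools the clauses into $\mathbf C=\bigcup_g\mathbf C(\mathcal P_g)$. Algorithm 2 solves these clauses by building an order from its end. This is the standard method for AND/OR precedence constraints [Möhring *et al.*, 2004], and it resembles the sink removal of Dor and Tarsi [1992].

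```
Input : clauses C, a set F of barred variables
Output: a sequence E of variables
E ← empty sequence
while some X outside E and F is such that, for every clause (X; A),
      E contains an element of A do
    Append X to E
```
Algorithm 2: Eliminate

If $\prec$ satisfies $\mathbf C$, theorem 3.2 gives an admissible tuple $\langle(\mathcal P_1)_\prec,\dots,(\mathcal P_r)_\prec\rangle$, which we call *canonical*. IOR reaches the other admissible tuples by two operations.

A *swap* takes an ordered pair $X,Y$. In every MAG where they are adjacent, it resets the two marks of their edge as (1) prescribes for $X\prec Y$.

A *push* takes a tail at a node $X$ in one MAG $\mathcal M_g$ and makes it an arrowhead. Then, for as long as possible, it places further arrowheads at $X$ in that MAG on

(i) an undirected edge;

(ii) an edge $X\to W$ such that binding edges, from any regimes, form a directed path from $W$ to $X$;

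(iii) an edge $X\to W$ such that $W$ is an ancestor in $\mathcal M_g$ of a current spouse of $X$.

The paths in (ii) and (iii) are those of the tuple before the push.

```
Input : L_1, ..., L_r from algorithm 1
Output: the equivalence class
foreach choice of P_1 ∈ L_1, ..., P_r ∈ L_r do
    E ← Eliminate(C, ∅)
    if E contains all of V then
        Start a queue with the canonical tuple for the reverse of E
        while the queue is not empty do
            Remove a tuple T from the queue and output it
            foreach T' obtained from T by one swap or push do
                if T' has not been queued before, consists of members
                of P_1, ..., P_r, and is admissible then queue T'
```
Algorithm 3: List the Equivalence Class

Moving through an equivalence class by changing marks is an idea of Zhang and Spirtes [2005], and Wang *et al.* [2025] list the members of a single PAG with polynomial delay. Our operations must also preserve acyclicity across regimes while the set of binding edges changes.

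**Theorem 5.1** (correctness). Every tuple output by IOR is the tuple of regime MAGs of a consistent system.

**Theorem 5.2** (completeness). The tuple of regime MAGs of every consistent system is output by IOR exactly once.

With one regime and no declarations, every MAG is admissible. IOR then lists exactly the MAGs which agree with all datasets, and their PAGs form the class described in theorems 5.1 and 5.2 of Tillman and Spirtes [2011].

Causal relations can be found without listing the class. Call a choice of PAGs *feasible* if its clauses can be satisfied.

**Theorem 5.3** (causal relations). Let $X,Y\in\mathcal V$ be distinct.

(i) $X$ causes $Y$ in every consistent system if and only if, for every feasible choice, $X$ is absent from $\mathrm{Eliminate}(\mathbf C,\{Y\})$.

(ii) $X$ causes $Y$ in no consistent system if and only if $Y$ causes $X$ in every consistent system.

**Theorem 5.4** (complexity). Suppose that each dataset is its own regime and that the PAGs of the datasets are given. Then the questions in theorem 5.3 can be answered for all pairs in total time $O(np^3+p^4)$. Algorithm 3 spends time polynomial in $n$ and $p$ before its first output, between outputs, and after its last output.

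No restriction is placed on the overlaps, the density of the graphs, or the number of latent and selection variables. The bound does not include running FCI on the separate datasets. Algorithm 3 stores the tuples it has seen, so its memory grows with the size of the class.

Integration can be informative even under these weak assumptions. Place $Y_0,\dots,Y_{m-1}$ on a circle, with $m\ge6$. For $k=1,\dots,m-1$, let an unbiased dataset with its own regime measure $Y_k$ and its two neighbors, and let its only independence be that of the neighbors given $Y_k$. Every mark in every PAG is a circle. The clauses are satisfiable, but nothing can be eliminated while $Y_0$ is barred. So every other variable causes $Y_0$, including $Y_3$, which is never measured with it. If the $k$th dataset is dropped, elimination can start at either $Y_0$ or $Y_k$, and it reaches everything except the barred variable. No causal relation is then entailed.

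## 6 HARDNESS RESULTS

There are two natural ways to try to strengthen theorem 5.4. One is to ask about *direct* causes, where $X$ is a direct cause of $Y$ if $\mathcal D$ has a directed path from $X$ to $Y$ with no interior node in $\mathcal V$. The other is to use the knowledge that some dataset has no inactive edges. Neither is possible in polynomial time unless P = NP.

**Theorem 6.1.** Let each dataset be its own unbiased regime, with its PAG given.

(i) It is coNP-hard to decide whether $X$ is a direct cause of $Y$ in every consistent system.

(ii) It is NP-hard to decide whether some consistent system has $\mathcal D_1=\mathcal D$, even if the first dataset has six variables and all others have three.

Both reductions start from hypergraph two-coloring, which arXiv:2612.24476 also uses for its result on a single PAG.

## 7 CONCLUSION

IOD can discard the true structure, and every other structure, even when all of its tests are answered correctly. We repaired the responsible step and proved correctness and completeness for datasets which may differ in their active edges and their selection variables. Across regimes, the only constraint is a shared causal order, and theorem 3.2 expresses it through clauses on at most three variables. This makes integration polynomial when each dataset has its own regime.

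Like the claims of Tillman and Spirtes [2011], our theorems concern exact conditional independences within each dataset. We have not studied finite samples. The search within a regime which contains several datasets also remains exponential. It would be useful to know which patterns of overlap within a regime admit a description as simple as theorem 3.2.

## APPENDIX - SUPPLEMENTARY MATERIAL

### Proofs

We begin with theorem 3.1, which needs only theorem 2.1.

*Proof of theorem 3.1.* Suppose the system exists, and let $X\to Y$ be binding in $\mathcal M_g$. In $\mathcal D_g$, the node $X$ is an ancestor of $\{Y\}\cup\mathbf S_g$. It is not an ancestor of $\mathbf S_g$, because either $\mathbf S_g$ is empty or $X$ has an arrowhead. Hence $X\prec Y$. If $\mathbf S_g$ is empty, an undirected edge would give a directed cycle in $\mathcal D_g$.

Now let $X$ be randomized and adjacent to $Y$. The path which theorem 2.1 provides starts with an edge out of $X$. It is directed until it reaches $Y$ or a first collider. That collider is not an ancestor of $X$, so it is an ancestor of $\{Y\}\cup\mathbf S_g$. In either case the mark at $X$ is a tail. Thus $\mathcal M_g$ fits $\prec$.

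Conversely, suppose every $\mathcal M_g$ fits $\prec$. Build $\mathcal D_g$ by keeping the binding edges of $\mathcal M_g$ and replacing the others as follows, with new nodes $L,S$ for each edge and regime:

- $X\leftrightarrow Y$ becomes $X\leftarrow L\to Y$;
- $X-Y$ becomes $X\to S\leftarrow Y$;
- a nonbinding $X\to Y$ becomes $X\to S\leftarrow L\to Y$.

Let $\mathbf S_g$ consist of the new nodes $S$. It is empty for an unbiased regime, and randomized variables have no parents.

Each replacement preserves the marks at $X$ and $Y$. If a node has an arrowhead in $\mathcal M_g$, all directed paths from it consist of binding edges. It therefore has the same descendants in $\mathcal D_g$ as in $\mathcal M_g$, and none of them is in $\mathbf S_g$. So a path of $\mathcal D_g$ of the kind in theorem 2.1 corresponds to an inducing path of $\mathcal M_g$, whose endpoints are adjacent by maximality. Each edge of $\mathcal M_g$ in turn gives such a path. The adjacencies therefore coincide.

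On an edge between $X$ and $Y$, a tail at $X$ makes $X$ a parent of $Y$ or of a selection variable. An arrowhead at $X$ means that $X$ is an ancestor of neither. Hence the regime MAG is $\mathcal M_g$.

Let $\mathcal D$ be the union of the $\mathcal D_g$ and of all edges $X\to Y$ with $X\prec Y$. Nodes unused in a regime are isolated in $\mathcal D_g$. The new nodes are sources or sinks, so $\mathcal D$ is acyclic, and its causal relation is $\prec$. □

The remaining proofs use three published results. Let $\mathbf{Ant}(\mathbf A)$ be the smallest superset of $\mathbf A$ which contains $X$ whenever an edge with a tail at $X$ joins $X$ to one of its elements. A path $\langle X_0,\dots,X_m,C\rangle$ with $m\ge2$ is *discriminating* for $X_m$ if $X_0$ is not adjacent to $C$ and each of $X_1,\dots,X_{m-1}$ is a collider on it and a parent of $C$.

**Theorem 7.1** (Richardson and Spirtes [2002], Theorem 3.18). Given an ancestral graph, form an undirected graph on $\mathbf{Ant}(\{X,Y\}\cup\mathbf Z)$ by joining nodes which are connected by a collider path within this set. Then $\mathbf Z$ m-separates $X$ and $Y$ if and only if it separates them in the undirected graph.

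**Theorem 7.2** (Spirtes and Richardson [1997] for (i); Zhao *et al.* [2005] for (ii)).

(i) Markov equivalent MAGs have the same adjacencies and immoralities. If a path is discriminating for a node in both, the node is a collider on it in both or in neither.

(ii) Two MAGs are Markov equivalent if and only if they have the same minimal collider paths.

**Theorem 7.3** (Zhang [2008], Lemma A.1). If a PAG contains $A\,*\!\!\to B$ and an edge between $B$ and $C$ with a circle at $B$, then it contains $A\,*\!\!\to C$.

Fix a PAG $\mathcal P$. Call a path *definite* if its interior nodes are all colliders in $\mathcal P$. By theorem 7.2(ii), the minimal collider paths of a member are definite. Call a path $\langle X_0,\dots,X_k\rangle$ *weak* if, for each $j<k$, the edge between $X_j$ and $X_{j+1}$ has no arrowhead at $X_j$ in $\mathcal P$. Our first lemma gives two tests for membership.

**Lemma 7.1.** Let $\mathcal N$ be an ancestral graph with the adjacencies of $\mathcal P$ which contains every arrowhead of $\mathcal P$. Then $\mathcal N$ is a member of $\mathcal P$ if either

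(i) every minimal collider path of $\mathcal N$ is definite, or

(ii) some member contains all arrowheads of $\mathcal N$.

*Proof.* Assume (i). Suppose $\mathcal N$ has an inducing path between nonadjacent nodes $X$ and $Y$. Passing to a subsequence, we may take it to be minimal, and so definite. Its interior nodes have weak paths to $X$ or $Y$, since directed paths of $\mathcal N$ are weak.

Choose an inclusion-maximal set $\mathbf Z$ which m-separates $X$ and $Y$ in the members of $\mathcal P$. By theorem 7.1, the set $\mathbf{Ant}(\{X,Y\}\cup\mathbf Z)\setminus\{X,Y\}$, computed in any member, also m-separates them. It therefore equals $\mathbf Z$. Each edge of a weak path has a tail at its first node in some member. Working backward along such a path, we see that $\{X,Y\}\cup\mathbf Z$ contains every node with a weak path to $X$ or $Y$. The definite path is then active given $\mathbf Z$ in every member, a contradiction. So $\mathcal N$ is a MAG.

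In $\mathcal N$ and in any member, every definite path is a collider path and every minimal collider path is definite. In both graphs, the minimal collider paths are thus the definite paths with no proper definite subsequence between the same endpoints. By theorem 7.2(ii), $\mathcal N$ is a member.

Now assume (ii). A minimal collider path of $\mathcal N$ is a collider path of the given member, so it has a definite subsequence. That subsequence is a collider path of $\mathcal N$, and hence is the whole path. Thus (i) holds. □

The next fact, a version of one in Zhang [2008], will show that $\mathcal P_\prec$ is ancestral.

**Lemma 7.2.** If there is a weak path from $X$ to $Y$, then $\mathcal P$ does not contain $Y*\!\!\to X$.

*Proof.* Take a counterexample whose path $\langle X=X_0,\dots,X_k=Y\rangle$ is shortest. Then $k\ge2$. Let $j$ be the first index such that the edge to $X_{j+1}$ has a circle at $X_j$, or $j=k$ if there is none. Since $X_0$ has an arrowhead, every member contains $X_0\to\cdots\to X_j$. If $j=k$, the members are not ancestral.

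If $j=0$, theorem 7.3 gives $Y*\!\!\to X_1$, which is a shorter counterexample. If $0<j<k$, theorem 7.3 shows that $X_{j-1}$ and $X_{j+1}$ are adjacent. Some member contains $X_{j-1}\to X_j\to X_{j+1}$, and hence $X_{j-1}\to X_{j+1}$. Deleting $X_j$ then leaves a shorter weak path. □

We can now prove the characterization of orders.

*Proof of theorem 3.2.* Suppose a member $\mathcal M$ fits $\prec$, and let $X\notin\mathbf U$. Every tail at $X$ in $\mathcal M$ belongs to a binding edge, and so points to a later node. This gives (C1). It gives (C2) because the triple there is an immorality in no member. It gives (C3) because a randomized variable has only tails. It also shows that $\mathcal M$ has every arrowhead prescribed by (1).

Conversely, suppose $\prec$ satisfies $\mathbf C(\mathcal P)$, and write $\mathcal N=\mathcal P_\prec$. By (1) and (C3), $\mathcal N$ meets both conditions of definition 3.1. It remains to show that $\mathcal N$ is a member.

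*Step 1: we may assume that $\mathbf U$ comes first in the order.* There is nothing to prove for an unbiased regime. Otherwise let $X\notin\mathbf U$, so that $\mathcal P$ has an arrowhead at $X$, and consider an edge between $X$ and $Y$. If its mark at $X$ is a circle, theorem 7.3 gives $Y\notin\mathbf U$. If it is a tail, every member contains $X\to Y$, and again $Y\notin\mathbf U$. There are no clauses (C3), since they would include an empty clause. So the clauses and $\mathcal N$ depend only on the order outside $\mathbf U$.

*Step 2: $\mathcal N$ keeps the tails and arrowheads of $\mathcal P$ and has no additional immoralities.* Arrowheads are kept by (1), and tails by (1) and (C1). Consider an unshielded triple which is not an immorality of $\mathcal P$, with middle node $X$. If $X\in\mathbf U$, it has no arrowhead in $\mathcal N$. Otherwise, theorem 7.3 shows that its two marks in $\mathcal P$ include a tail or are both circles. In the latter case (C2) supplies a tail in $\mathcal N$.

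Call an arrowhead of $\mathcal N$ *new* if it is absent from $\mathcal P$. A new arrowhead replaces a circle and lies at the later end of its edge.

*Step 3: $\mathcal N$ is ancestral.* By (1) and step 1, all directed edges point forward. All undirected edges lie within $\mathbf U$, where there are no arrowheads. Suppose $X$ is an ancestor of its spouse $Y$. Then $X\prec Y$, so the arrowhead at $X$ is not new. This contradicts lemma 7.2.

*Step 4: every minimal collider path of $\mathcal N$ is definite.* Suppose $\pi=\langle X_0,\dots,X_k\rangle$ is not. Among its interior nodes with a new arrowhead on $\pi$, let $B=X_j$ be the earliest in $\prec$. Write $A=X_{j-1}$ and $C=X_{j+1}$.

By step 2, $A$ and $C$ are adjacent. Deleting $B$ does not leave a collider path, so one of $A,C$ is interior and has a tail on the edge between them. After reversing $\pi$ if necessary, $A$ is interior and $A\to C$ in $\mathcal N$.

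If $\mathcal P$ contained $C*\!\!\to B$, the new arrowhead at $B$ would be on its edge to $A$. Theorem 7.3 would then give $C*\!\!\to A$, which is false. So $\mathcal P$ has a circle at $B$ on its edge to $C$, and $C\prec B$.

Let $l\ge0$ be least such that $X_{l+1},\dots,X_{j-1}$ are all parents of $C$ in $\mathcal N$. Then $l\le j-2$. These nodes precede $C$, and hence $B$. By the choice of $B$, they are colliders on $\pi$ in $\mathcal P$.

We claim that $X_l$ is not adjacent to $C$. Since $X_l\,*\!\!\to X_{l+1}\to C$ and $\mathcal N$ is ancestral, an edge between them would have an arrowhead at $C$. If $l=0$ or the edge is bidirected, deleting $X_{l+1},\dots,X_j$ from $\pi$ leaves a collider path. Otherwise $l\ge1$ and $X_l\to C$, against the choice of $l$. This proves the claim.

For $l<m\le j$, let $\pi_m=\langle X_l,\dots,X_m,C\rangle$. Suppose that $X_{l+1},\dots,X_{m-1}$ are parents of $C$ in every member, which is vacuous for $m=l+1$. Then $\pi_m$ is an unshielded triple or is discriminating for $X_m$ in every member. By theorem 7.2(i), $X_m$ is a collider on $\pi_m$ in all members or in none. The mark of $\mathcal P$ at $X_m$ on its edge to $C$ is not an arrowhead, so it is a collider in none. If $m<j$, then $X_{m-1}\,*\!\!\to X_m$ is in $\mathcal P$, so $X_m\to C$ in every member and the induction continues.

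At $m=j$ we find that, in every member, $B$ has a tail on its edge to $C$ or on its edge to $A$. In the second case $B\to A\to C$, which forces $B\to C$. So every member has a tail at $B$ on its edge to $C$. This contradicts the circle found above.

Steps 3 and 4 and lemma 7.1(i) show that $\mathcal N$ is a member. □

We turn to the results for a single regime.

*Proof of theorem 4.1.* The graph (2) is ancestral. It is maximal because every nonadjacent pair can be m-separated: $X,Y$ by $\{A,B,Z\}$; $A,B$ by $\{Z\}$; $X,Z$ by $\{B\}$; $Y,Z$ by $\{A\}$; and each of $X',Y'$ from its nonneighbors by its parent. Its marginal MAGs are as follows.

- Over $\mathcal V_1$, the nodes $X,Y,A,B$ are pairwise adjacent. For $X$ and $Y$ this is due to the path $X\leftrightarrow A\leftarrow Z\to B\leftrightarrow Y$, whose colliders are ancestors of its endpoints. The other edges are $X\to X'$ and $Y\to Y'$. There are no immoralities.
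- Over $\mathcal V_2$, the edges are $Z\to A\to Y'$, $Z\to B\to X'$, $X'\leftrightarrow A$ and $Y'\leftrightarrow B$. The immoralities are $\langle X',A,Z\rangle$, $\langle Y',B,Z\rangle$, $\langle A,X',B\rangle$ and $\langle A,Y',B\rangle$. The first of these puts $Z$ into the set which IOD searches for the pair $X',Y'$, so it records their separating set $\{A,B,Z\}$.
- Over $\mathcal V_3$ and $\mathcal V_4$, they are $Z\to B\to X$ and $Z\to A\to Y$.

The adjacencies of $\mathcal G$ are therefore

$$XY,\ XA,\ XB,\ YA,\ YB,\ ZA,\ ZB,\ XX',\ YY'.$$

Its only arrowheads are at $A$ on $ZA$ and at $B$ on $ZB$.

The paths from $X$ to $Y$ through $Z$ are $\langle X,A,Z,B,Y\rangle$ and $\langle X,B,Z,A,Y\rangle$. On each, the triples centered at $A$ and $B$ are neither triangles nor marked as colliders. Hence $Z\notin\mathbf{PossSep}(\{X,Y\},\mathcal G)$. Also $Z$ is not a neighbor of $X$. Since $\mathcal V_1$ contains every other node, all candidates keep the edge $XY$.

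Suppose a candidate is accepted. In its MAG, $X'$ and $Y'$ cannot be isolated, so $\langle X',X,Y,Y'\rangle$ is a path. The separating set recorded for $X',Y$ in $\mathcal V_1$ contains $X$, so $X$ is a noncollider on this path. Likewise $Y$ is a noncollider. The path is then active given $\{A,B,Z\}$, the separating set recorded for $X',Y'$ in $\mathcal V_2$. This contradicts acceptance. □

*Proof of theorem 4.2.* A pair which some dataset separates cannot be adjacent in a MAG which agrees with the regime. Now suppose that such a MAG $\mathcal M$ lacks a fixed edge between $X$ and $Y$, where $\mathbf{Reach}(X)\subseteq\mathcal V_i$. Note that $X,Y\in\mathbf{Reach}(X)$.

Some set m-separates $X$ and $Y$, so by theorem 7.1 no collider path joins them within $\mathbf{Ant}(\{X,Y\})$. Let $\mathbf Z$ consist of the other nodes joined to $X$ by a collider path within this set. By theorem 7.1 again, $\mathbf Z$ m-separates $X$ and $Y$.

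A collider triple of $\mathcal M$ is not closed, because the endpoints of a closed triple are m-separated by a set containing its middle node. Hence $\mathbf Z\subseteq\mathbf{Reach}(X)\subseteq\mathcal V_i$. So $D_i$ separates $X$ and $Y$, although they are adjacent in $\mathcal G$. This is a contradiction. □

Completeness requires two more lemmas. The first shows that swaps connect the canonical tuples.

**Lemma 7.3.** The set of variables returned by algorithm 2 does not depend on its choices. The orders which satisfy $\mathbf C$ are the reverses of the runs which exhaust $\mathcal V$. Any two such orders are connected by exchanges of consecutive variables, through orders which satisfy $\mathbf C$.

*Proof.* A variable which may be appended stays eligible as $E$ grows. If one finished run contained variables missing from another, the first of them could be appended to the other, which is impossible. The second statement restates the definition of a clause.

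For the third, take two exhaustive runs and the first position where they differ. The variable which the second run places there is already eligible at that position in the first. Move it there by consecutive exchanges. The variables it passes stay eligible, so each intermediate sequence is a run. Repeat until the runs coincide. □

The second lemma shows that pushes lead from the canonical tuples to all others.

**Lemma 7.4.** Let $T$ and $T^*$ be distinct admissible tuples of members of the same PAGs, and suppose every arrowhead of $T$ occurs in $T^*$. Then some push turns $T$ into an admissible tuple of members whose arrowheads all occur in $T^*$.

*Proof.* Write $\mathcal M_g$ and $\mathcal M^*_g$ for the MAGs of the two tuples. A *difference* is a tail of $T$ which is an arrowhead in $T^*$. We push a difference at a node $X$, chosen as follows.

Case (a): some difference lies on a binding edge of some $\mathcal M_g$. Among the nodes of $\mathcal M_g$ with such a difference, take $X$ last in a topological order of $\mathcal M_g$. Rule (i) does not apply, since $X$ has no undirected edge. Rule (ii) does not apply, since all edges out of $X$ are binding and $T$ is admissible. No proper descendant of $X$ has a difference in $\mathcal M_g$, so directed paths starting at children of $X$ persist in $\mathcal M^*_g$.

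Case (b): no difference lies on a binding edge. Then every binding edge of $T$ is a binding edge of $T^*$. Choose $g$ with a difference. Among the nodes with a difference in $\mathcal M_g$, take $X$ last in an order which $T^*$ fits. Directed paths starting at children of $X$ are binding, so they again persist.

In this case $X$ has an arrowhead in $\mathcal M^*_g$, so each tail at $X$ there belongs to a binding edge. If an arrowhead placed by rule (i) on an edge $X-W$ were absent from $T^*$, that edge would be $X\to W$ in $\mathcal M^*_g$. Then $W$ would be a later node with a difference. If an arrowhead placed by rule (ii) were absent, the binding edges of $T^*$ would form a cycle.

In both cases, the arrowheads placed by rule (iii) occur in $T^*$, by induction on the order in which they are placed. Otherwise $X$ would be an ancestor of one of its spouses in $\mathcal M^*_g$. So all arrowheads of the resulting graph $\mathcal N$ occur in $\mathcal M^*_g$.

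Next we check that $\mathcal N$ is ancestral. No undirected edge remains at $X$. Its only new directed edges have the form $W\to X$ and replace undirected edges. Such a node $W$ has no arrowhead, so it lies on no directed cycle and on no directed path between spouses. A violation would therefore be a directed path of $\mathcal M_g$, still present in $\mathcal N$, between $X$ and a new spouse $W$. Rule (iii) excludes a path from $X$ to $W$. A path from $W$ to $X$ is impossible because $\mathcal M_g$ contains $X\to W$. By lemma 7.1(ii), $\mathcal N$ is a member.

Finally, $\mathcal N$ has no new undirected edges and no arrowheads at randomized variables. New binding edges arise only in case (b). They all leave $X$, and by rule (ii) they close no cycle. So the new tuple is admissible. □

The theorems of section 5 now follow.

*Proof of theorem 5.1.* The first tuple in each queue is an admissible tuple of members by lemma 7.3 and theorem 3.2. The algorithm checks this for all later tuples. By theorem 3.1, each output is the tuple of regime MAGs of a system. These MAGs agree with their regimes, so the system is consistent by theorem 2.1. □

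*Proof of theorem 5.2.* Let $T^*$ be the tuple of a consistent system with causal order $\prec$. Its MAGs agree with their regimes, so by theorem 4.2 algorithm 3 considers their PAGs. By theorems 3.1 and 3.2, $\prec$ satisfies $\mathbf C$, and $T^*$ contains the arrowheads of the canonical tuple for $\prec$.

By lemma 7.3, elimination exhausts $\mathcal V$, and the order it finds is connected to $\prec$ by consecutive exchanges. Each exchange changes the canonical tuple by a swap, so the canonical tuple for $\prec$ is queued. Every push adds an arrowhead, so repeated use of lemma 7.4 leads from this tuple to $T^*$. No tuple is queued twice, and different choices of PAGs give different tuples. □

*Proof of theorem 5.3.* By theorems 3.1, 3.2 and 4.2, the causal orders of consistent systems are exactly the orders which satisfy $\mathbf C$ for some choice of PAGs. If $X$ does not cause $Y$ in a system, then listing the ancestors of $Y$ first gives a causal order with $Y\prec X$. So $X$ causes $Y$ in every consistent system if and only if $X\prec Y$ in all of these orders.

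For a feasible choice, some satisfying order has $Y\prec X$ if and only if some run appends $X$ before $Y$. By lemma 7.3, any partial run can be completed. So this happens if and only if $X$ belongs to $\mathrm{Eliminate}(\mathbf C,\{Y\})$, which proves (i).

By the last statement of theorem 3.1, $X$ causes $Y$ in some consistent system if and only if $X\prec Y$ in one of the orders. Together with the first paragraph, this proves (ii). □

*Proof of theorem 5.4.* There is only one choice of PAGs. Its clauses can be generated in time $O(np^3)$, and $O(p^3)$ of them are distinct. For each variable, keep a count of its unsatisfied clauses and a list of the clauses which it would satisfy. A run of algorithm 2 then takes time $O(p^3)$, and $p+1$ runs suffice.

A tuple admits $O(np^2)$ swaps and pushes, each computable in polynomial time. Ancestrality and admissibility are reachability tests, and so is maximality by theorem 7.1. Markov equivalence to the MAGs of the first tuple can be tested in polynomial time [Ali *et al.*, 2009]. If queued tuples are stored in a trie, each lookup takes time polynomial in $n$ and $p$. Every pass through the while loop thus takes polynomial time and produces one output. □

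It remains to prove the hardness results.

*Proof of theorem 6.1.* Given a nonempty family of three-element sets, it is NP-complete to decide whether their elements can be given two colors so that each set contains both [Lovász, 1973]. We use the elements as variables.

A *choice dataset* $\langle A,X,B\rangle$ has $A\perp\!\!\!\perp B\mid X$ as its only independence. By theorem 2.1, it forces $X$ to cause $A$ or $B$. It can be realized by $A\leftarrow X\leftarrow L\to B$ with a new latent $L$, or in the same way with $A$ and $B$ exchanged.

For a variable $X$ and a set $e=\{A,B,C\}$, the *gadget* for $(X,e)$ consists of the choice datasets $\langle A,X,H\rangle$ and $\langle B,H,C\rangle$, with a new variable $H$. It forces $X$ to cause an element of $e$. It can be realized so as to select any one element. To select $A$, use $X\to A$ and $H\to B$ as the only edges between measured variables. To select $B$ or $C$, use $X\to H$ and an edge from $H$ to that element.

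(i) Add variables $Q_1,Q_2,X,Y$ and the gadget for $(Y,e)$ for every set $e$. For every $e$, also add a dataset over $\mathcal V\setminus e$ with the independences of the DAG whose only edges are $Q_1\to X\leftarrow Q_2$ and $X\to Y$. Using this DAG and arbitrary selections gives a consistent system.

In any realization of the dataset over $\mathcal V\setminus e$, there is a directed path from $X$ to $Y$. No other variable of that dataset lies on it, since $Q_1$ and $Q_2$ are not descendants of $X$ and the rest are independent of $X$. So if $X$ is not a direct cause of $Y$, each $e$ contains a cause of $Y$. By its gadget, $e$ also contains an effect of $Y$. Coloring the elements by whether they are effects of $Y$ gives a valid coloring.

Conversely, take a valid red and blue coloring. Realize the dataset over $\mathcal V\setminus e$ with $X\to R\to Y$ in place of $X\to Y$, where $R\in e$ is red. Let every gadget select a blue element. The union of these graphs is acyclic. Its latent nodes are sources and it has no edge $X\to Y$, so $X$ is not a direct cause of $Y$. Hence $X$ is a direct cause of $Y$ in every consistent system if and only if there is no valid coloring.

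(ii) Let the first dataset measure $Q_k,X_k,Y_k$ for $k=1,2$. Give it the independences of the DAG with edges $Q_k\to X_k\to Y_k$ and one latent parent of $X_1,X_2,Y_1,Y_2$. Add the choice dataset $\langle Y_1,A,Y_2\rangle$ for each element $A$, and the gadgets for $(X_1,e)$ and $(X_2,e)$ for each set $e$.

Suppose a consistent system has $\mathcal D_1=\mathcal D$. Since $Q_1$ and $X_1$ are marginally dependent, they have a common ancestor. Since $Q_1$ and $Y_2$ are marginally independent, they have none. So $X_1$ does not cause $Y_2$, and likewise $X_2$ does not cause $Y_1$. Color each element with some $k$ such that it causes $Y_k$. An element caused by $X_k$ must have color $k$, so the gadgets make the coloring valid.

Conversely, take a valid coloring. Realize the choice dataset of an element $A$ of color $k$ with $A\to Y_k$, and let the gadgets of $X_k$ select elements of color $k$. Let $\mathcal D$ be the union of these graphs, the edges $Q_k\to X_k$, and a latent parent of $X_1,X_2,Y_1,Y_2$. This graph is acyclic. Its latent projection onto the first dataset has the directed edges $Q_k\to X_k\to Y_k$, a bidirected edge for each pair among $X_1,X_2,Y_1,Y_2$, and nothing else. This is also the latent projection of the DAG which defines that dataset. Latent projection preserves d-separation [Verma, 1993], so the system is consistent with $\mathcal D_1=\mathcal D$. □
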